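# A TRUST REGION METHOD WITH POLYNOMIAL SMOOTHED EVALUATION COMPLEXITY FOR NONLINEAR PROGRAMS WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a strict local minimizer of a nonconvex nonlinear program whose objective contains a random linear term, for example Gaussian noise of size $\rho$. We assume Lipschitz continuous second derivatives, bounded level sets, a feasible starting point and an error bound for the constraints, with constants bounded by a known number $M$. No second order condition, strict complementarity or linear independence is assumed. We propose a trust region method in which the linear term follows a random walk ending at the given problem. With probability at least $1-p$, it comes within distance $\epsilon$ of a strict local minimizer after $\mathrm{poly}(n,M,1/\rho,1/p)+O(\log\log(1/\epsilon))$ evaluations. With general bounds, its nonconvex subproblems must be solved globally. For equality constrained and unconstrained problems, standard trust region subproblems and matrix factorizations suffice, and a polynomially bounded penalty parameter makes the augmented Lagrangian locally exact at the computed minimizer. An example shows that other local minimizers of the same problem can require exponentially large penalty parameters.

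**Key words.** nonlinear programming, augmented Lagrangian, trust region, smoothed complexity, strict local minimizer, boundedness of penalty parameter

**AMS subject classifications.** 90C30, 65K05, 90C60

## 1. Introduction.

Our subject is the problem

$$
\min_{x\in\mathbb R^n}\ f(x)+v^{\mathsf T}x\qquad \text{s.t.}\quad c(x)=0,\quad x\in X:=\{x:\ l\le x\le u\},\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and the bounds may be infinite. The functions $f$ and $c$ are fixed, and $v$ is random. As is usual in smoothed analysis [20], an algorithm sees only the sum $f(x)+v^{\mathsf T}x$. It must solve this instance, and may not replace it by a more convenient one nearby.

For nonconvex problems, worst case analysis gives approximately stationary points after a number of evaluations that is polynomial in $1/\epsilon$; see [8], and [10, 16] for recent methods. High accuracy is much harder. Computing approximate stationary points with $\epsilon$ given in binary is PLS-complete [15], and approximating a local minimizer of a quadratic over a polytope is NP-hard [2]. Bounds with a $\log\log(1/\epsilon)$ term are available when uniform curvature near the minimizers is assumed [14].

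Wang and Zhang [23] introduced the Augmented Lagrangian Affine Scaling (ALAS) method, which takes one trust region step between changes of its merit function. Their global theory uses the Constant Positive Linear Dependence (CPLD) condition. They also prove that the penalty parameters are bounded, provided that the iterates converge to a point satisfying linear independence and strict complementarity and that the multipliers are eventually updated at every iteration. This leaves two practical questions open. How large must the penalty parameter be, and how long does it take to reach a regular solution?

Regularity of local minimizers is generic [11, 21], but this answers neither question. The constants in the quantitative theory of critical values [25] depend exponentially on the dimension. Example 5.1 below shows that no polynomial estimate can hold for all local minimizers. Polynomial estimates are known for *global* minimizers, through isolation and stability lemmas [1, 6, 22]. For local optima, smoothed bounds have been obtained from special structure, as for the maximum cut problem [4, 12]. The obstacle in general is that the point reached by a descent method depends on $v$, so the noise cannot be treated as independent of it.

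Our starting point is the accounting used in [23]: the actual reductions have a bounded sum if the changes of the merit function have a bounded total effect. We change the linear term of the merit function by independent increments with mean zero, so that their expected effect vanishes. At a badly conditioned point, the next increment produces an unusually large reduction. Hence most iterates are well conditioned. A random stopping index then makes the given problem a typical point of the walk.

We obtain three results, all under assumptions AS.1–AS.4 of Section 3.

1. For problem (1.1), polynomially many evaluations followed by $O(\log\log(1/\epsilon))$ further ones locate a local minimizer with quadratic growth, with high probability (Theorem 3.5). The subproblems are solved globally.
2. If the only constraints define the unit cube and $f$ is concave in each variable, an exact strict local minimizer is found with high probability by polynomially many function evaluations and comparisons (Theorem 3.6).
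3. If there are no bounds, the first result is achieved with ordinary trust region subproblems, followed by Newton steps. The penalty parameter is fixed and polynomially bounded (Theorem 4.2).

To our knowledge, the first and third results are new even for unconstrained problems.

Several ingredients come from elsewhere. Random walk perturbations are used in online learning [9], random stopping indices in stochastic optimization [13], and averaging along a random homotopy in polynomial system solving [7]. Our growth estimate uses the coordinatewise monotonicity that underlies [1, 6, 22]. The local order $3/2$ for quadratic models of the constraints goes back to Anitescu [5].

Section 2 presents the method and Section 3 analyzes its global behavior. Section 4 estimates the penalty parameter. Section 5 contains the example, and Section 6 gives concluding remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $B_r(x)$ for a closed ball, and $e_i$ for a coordinate vector. The Jacobian of $c$ is $A(x)$, and the feasible set is $\Omega$. For a function $\phi$ we put $\phi_w(x)=\phi(x)+w^{\mathsf T}x$. The augmented Lagrangian of (1.1) is

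$$
\mathcal L(x;\lambda,\sigma)=f_v(x)-\lambda^{\mathsf T}c(x)+\frac\sigma2\|c(x)\|^2 .
$$

## 2. A random walk trust region method.

### 2.1. Trust region subproblem.

We use a merit function

$$
\phi(x)=f(x)+\pi(\|c(x)\|),\qquad\text{where }\ \pi(t)=\sigma t\ \text{ or }\ \pi(t)=\sigma t^2/2 ,
$$

and a model $q(x,\cdot)$ of $\phi$ around $x$ with $q(x,x)=\phi(x)$. Each theorem below specifies its own choice. The penalty parameter $\sigma$ and the radius $\Delta$ are fixed. For a linear term $w$, the subproblem is

$$
\min_y\ q(x,y)+w^{\mathsf T}y\qquad\text{s.t.}\quad y\in S(x):=X\cap B_\Delta(x).\tag{2.1}
$$

### 2.2. Update of the linear term.

Fix $s>0$ and a positive integer $T$. Let $\tau$ be uniform on $\{1,\dots,T\}$, and let $\xi_1,\xi_2,\dots$ be uniform on $[-s,s]^n$. These variables are independent of each other and of $v$. We set

$$
w_0=v-\sum_{j=1}^{\tau}\xi_j,\qquad w_{k+1}=w_k+\xi_{k+1}.\tag{2.2}
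$$

Then $w_\tau=v$. Since $w_k-v$ is known, $f_{w_k}$ can be evaluated from $f_v$ without knowing $v$.

### 2.3. Algorithm description.

**Algorithm 1.**

**Step 0: Initialization.** Take a feasible point $x_0$. Draw $\tau,\xi_1,\dots,\xi_\tau$, and set $k:=0$.

**Step 1: Computing a trial point.** Solve (2.1) with $x=x_k$ and $w=w_{k+1}$ to obtain $y_k$.

**Step 2: Updating the iterate.** Let $x_{k+1}$ be a point of $\{x_k,y_k,x_0\}$ with the smallest value of $\phi_{w_{k+1}}$.

**Step 3: Termination test.** Set $k:=k+1$. Stop if $k=\tau$; otherwise go to Step 1.

Ties are broken by fixed Borel measurable rules that do not use $\tau$. Thus $x_k$ is a function of $w_0,\dots,w_k$. The actual reduction is

$$
\mathrm{Ared}_k=\phi_{w_{k+1}}(x_k)-\phi_{w_{k+1}}(x_{k+1})\ge0 .
$$

## 3. Global convergence and complexity.

Fix a failure probability $p\in(0,1)$. We use the following assumptions, with constants $\rho\in(0,1]$, $b\ge 0$, $R\ge1$ and $M\ge\max\{R,b\}+2$.

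**AS.1** *For every $h\in\mathbb R^n$, the total variation distance between the laws of $v$ and $v+h$ is at most $\|h\|/\rho$. Moreover, $\mathbb P(\|v\|>b)\le p/8$.*

**AS.2** *The point $x_0$ is feasible. If $x\in X$, $\|c(x)\|\le1$ and $f_w(x)\le f_w(x_0)$ for some $\|w\|\le b+2$, then $\|x\|\le R$.*

**AS.3** *On $B_{R+2}(0)$, the functions $f$, $c$ and their first two derivatives are bounded by $M$, and the second derivatives are $M$-Lipschitz.*

**AS.4** *$\mathrm{dist}(x,\Omega)\le M\|c(x)\|$ for all $x\in X\cap B_{R+1}(0)$.*

The first part of AS.1 holds for a Gaussian vector with covariance $\rho^2I$, and for the uniform distribution on a cube of side $\rho\sqrt n$. AS.4 holds for some $M$ if CPLD holds at every feasible point, by the local error bound in [3] and compactness.

We put

$$
\Gamma=\frac{512\,nM^2}{p^2\rho^2},\qquad T=\left\lfloor\frac{8M^2}{\Gamma s^2}\right\rfloor .
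$$

The notation $\Gamma^{O(1)}$ always refers to an absolute exponent. Every parameter choice below satisfies

$$
\Gamma s^2\le1,\qquad\text{and, if } m\ge 1,\qquad \pi(1/2)\ge4M^2,\quad M\Delta\le\tfrac12 .\tag{3.1}
$$

In particular,

$$
\|\xi_j\|\le1,\qquad nTs^2\le\frac{p^2\rho^2}{64},\qquad \frac{4M^2}{T}\le\Gamma s^2 .\tag{3.2}
$$

Let $E_k$ be the event that $\|w_j\|\le b+1$ for all $j\le k$.

**LEMMA 3.1.** *Assume AS.2, AS.3 and (3.1). On $E_k$, for all $j\le k+1$,*

$$
\|x_j\|\le R,\qquad \pi(\|c(x_j)\|)\le4M^2,\qquad |\phi_{w_j}(x_j)|\le2M^2 .
$$

*Proof.* On $E_k$ we have $\|w_j\|\le b+2\le M$ for $j\le k+1$. Hence $|f_{w_j}|\le 2M^2$ on $B_R(0)$, and the claim holds for $j=0$.

Suppose that it holds for $j-1$. Then $\|c(x_{j-1})\|\le1/2$, so all three candidates for $x_j$ have constraint violation at most $1$. Since $x_0$ is a candidate,

$$
f_{w_j}(x_j)+\pi(\|c(x_j)\|)=\phi_{w_j}(x_j)\le f_{w_j}(x_0).
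$$

AS.2 gives $\|x_j\|\le R$. The other two bounds follow from the same inequality. □

For the analysis we introduce a *forward process*. In it, $w_0$ has the law of $v$ and is independent of all the increments, and Steps 1 and 2 are repeated forever. Its probabilities and expectations are written $\mathbb P_0$ and $\mathbb E_0$. In this process $\xi_{k+1}$ is independent of $(w_0,\dots,w_k)$, and hence of $x_k$. The next lemma is the basis of all our results.

**LEMMA 3.2.** *Assume AS.1–AS.3 and (3.1).*

(i) *The forward process satisfies*

$$
\frac1T\sum_{k=0}^{T}\mathbb E_0\big[\mathbf 1_{E_k}\mathrm{Ared}_k\big]\le\Gamma s^2 .\tag{3.3}
$$

(ii) *For $1\le k\le T$, let $F_k$ be an event determined by $w_0,\dots,w_k$. If*

$$
\frac1T\sum_{k=1}^T\mathbb P_0(F_k\cap E_k)\le\frac p2,\tag{3.4}
$$

*then in Algorithm 1 the event $E_\tau\setminus F_\tau$ has probability at least $1-p$.*

*Proof.* (i) Put $V_k=\phi_{w_k}(x_k)$. Then

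$$
\mathrm{Ared}_k=V_k-V_{k+1}+\xi_{k+1}^{\mathsf T}x_k .
$$

The vector $\mathbf 1_{E_k}x_k$ is bounded and independent of $\xi_{k+1}$, so the last term contributes zero in expectation. The events $E_k$ decrease with $k$. Therefore $\sum_{k=0}^T\mathbf 1_{E_k}(V_k-V_{k+1})$ telescopes, and it is at most $4M^2$ by Lemma 3.1. Now (3.3) follows from (3.2).

(ii) Condition on $\tau=k$ and on the increments, and let $h=\xi_1+\dots+\xi_k$. The initial term $w_0$ has the law of $v-h$ in Algorithm 1, and the law of $v$ in the forward process. After averaging over the increments, the two probabilities of any event determined by $w_0,\dots,w_k$ differ by at most

$$
\mathbb E\|h\|/\rho\le\sqrt{nTs^2}/\rho\le p/8 .
$$

By Doob's maximal inequality,

$$
\mathbb P_0\Big(\max_{k\le T}\|w_k-w_0\|>1\Big)\le nTs^2\le p/8 .
$$

Together with AS.1, this gives $\mathbb P_0(E_T^c)\le p/4$. Averaging over $k$, we obtain

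$$
\mathbb P(E_\tau^c\cup F_\tau)\le p/8+p/4+p/2<p .\qquad □
$$

The error bound will be used in the following form.

**LEMMA 3.3.** *Assume AS.3 and AS.4. Let $x\in X\cap B_{R+1}(0)$ and $0<\|c(x)\|\le M^{-3}$. Then there is a unit vector $e$ such that $x+te\in X$ for small $t>0$ and*

$$
c(x)^{\mathsf T}A(x)e\le-\frac{\|c(x)\|}{2M}.
$$

*Proof.* Let $x+d$ be a nearest feasible point, so that $\|d\|\le M\|c(x)\|\le1$. Taylor's formula gives

$$
\|c(x)+A(x)d\|\le \tfrac M2\|d\|^2\le\tfrac12\|c(x)\| .
$$

Hence $c(x)^{\mathsf T}A(x)d\le-\|c(x)\|^2/2$. Take $e=d/\|d\|$. □

### 3.1. Problems with general bounds.

Let $\hat f_x$ and $\hat c_x$ be the second order Taylor polynomials at $x$. In this subsection we take

$$
\phi=f+\sigma\|c\|,\qquad q(x,y)=\hat f_x(y)+\sigma\|\hat c_x(y)\|,\qquad \sigma=8M^5,\qquad K=\sigma M .
$$

For $x,y\in B_{R+2}(0)$ we then have

$$
|q(x,y)-\phi(y)|\le K\|y-x\|^3 .\tag{3.5}
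$$

The remaining parameters are

$$
\gamma=\frac{p^2}{128n^3\Gamma},\qquad \Delta=\frac{\gamma^2}{K},\qquad s=\gamma\Delta,\qquad \kappa=\frac{p\gamma}{16n^2}.
$$

Algorithm 1 is followed by a local phase. Set $z_0=x_{\tau-1}$ and $r_0=\Delta$, and compute

$$
z_{j+1}\in\arg\min\big\{q(z_j,y)+v^{\mathsf T}y:\ y\in S(z_0)\cap B_{r_j}(z_j)\big\},\qquad r_{j+1}=\sqrt{2Kr_j^3/\kappa}.\tag{3.6}
$$

We need two facts about convex functions of one variable. Their proof is in the appendix.

**LEMMA 3.4.** *Let $g:\mathbb R\to[0,\infty)$ be convex and $\Delta$-Lipschitz, and let $t$ be uniform on $[-s,s]$.*

(i) *For every $a>0$, we have $\mathbb E\,g(t)\ge\frac{as}{2}\,\mathbb P(|g'(t)|>a)^2$.*

(ii) *For every $\Lambda>0$, with probability at least $1-2\Delta/(\Lambda s)$, the derivative $g'(t)$ exists and*

$$
g(t+h)\le g(t)+g'(t)h+\tfrac12\Lambda h^2\qquad\text{for all }h\in\mathbb R .
$$

We can now state the result for the general problem.

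**THEOREM 3.5.** *Assume AS.1–AS.4, and let the subproblems (2.1) and (3.6) be solved globally. With probability at least $1-p$ over $v$ and the draws of the algorithm, there is a feasible point $x^*$ such that*

$$
f_v(y)\ge f_v(x^*)+\kappa\|y-x^*\|^2\qquad\text{for all }y\in\Omega\cap B_{\Delta/2}(x^*),\tag{3.7}
$$

*and $\|z_j-x^*\|\le2^{-(3/2)^j}$ for all $j$. Here $1/\kappa$ and $1/\Delta$ are at most $\Gamma^{O(1)}$. Thus, for $0<\epsilon<1/4$, a point within distance $\epsilon$ of the strict local minimizer $x^*$ is obtained after*

$$
\Gamma^{O(1)}+O(\log\log(1/\epsilon))
$$

*evaluations of $f_v$, $c$ and their first two derivatives.*

*Proof.* We first work in the forward process. Condition on $w_0,\dots,w_k$ with $E_k$ holding, and define

$$
G_k(\xi)=\max_{y\in S(x_k)}\big[\phi_{w_k+\xi}(x_k)-\phi_{w_k+\xi}(y)\big],\qquad \xi\in\mathbb R^n .
$$

This function is convex, nonnegative and $\Delta$-Lipschitz. For every maximizer $y$, the vector $x_k-y$ is a subgradient. Hence at $\xi=\xi_{k+1}$ there is almost surely a unique maximizer $y_k^*$, and $\nabla G_k(\xi_{k+1})=x_k-y_k^*$. By (3.5),

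$$
G_k(\xi_{k+1})\le\mathrm{Ared}_k+2K\Delta^3=\mathrm{Ared}_k+2s^2 .\tag{3.8}
$$

*Step 1: The point $y_k^*$ is usually well inside the trust region.* Let $a=\Delta/(2\sqrt n)$ and

$$
\beta_i=\frac1T\sum_{k=0}^{T-1}\mathbb P_0\big(E_k,\ |\partial_iG_k(\xi_{k+1})|>a\big).
$$

Apply Lemma 3.4(i) to the $i$-th coordinate of $\xi_{k+1}$, with the other coordinates fixed. Then average over everything else, using Jensen's inequality. By (3.3) and (3.8),

$$
\frac{as}2\,\beta_i^2\le\frac1T\sum_{k=0}^{T-1}\mathbb E_0\big[\mathbf 1_{E_k}G_k(\xi_{k+1})\big]\le2\Gamma s^2 .
$$

Thus $\beta_i^2\le8\sqrt n\,\Gamma\gamma\le p^2/(16n^2)$. If $\|y_k^*-x_k\|>\Delta/2$, some partial derivative exceeds $a$ in absolute value. Consequently,

$$
\frac1T\sum_{k=0}^{T-1}\mathbb P_0\big(E_k,\ \|y_k^*-x_k\|>\Delta/2\big)\le\sum_{i=1}^n\beta_i\le\frac p4 .\tag{3.9}
$$

*Step 2: Quadratic growth usually holds at $y_k^*$.* Let $\Lambda=8n/(p\gamma)$. With conditional probability at least $1-2n\Delta/(\Lambda s)=1-p/4$, the conclusion of Lemma 3.4(ii) holds in all $n$ coordinates. Write $w=w_{k+1}$. In this event, for $y\in S(x_k)$ and $h\in\mathbb R$,

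$$
\begin{aligned}
\phi_w(x_k)-\phi_w(y)+h(x_k-y)_i&\le G_k(\xi_{k+1}+he_i)\\
&\le\phi_w(x_k)-\phi_w(y_k^*)+h(x_k-y_k^*)_i+\tfrac12\Lambda h^2 .
\end{aligned}
$$

The choice $h=(y_k^*-y)_i/\Lambda$ gives $\phi_w(y)-\phi_w(y_k^*)\ge(y-y_k^*)_i^2/(2\Lambda)$. Since $\kappa=1/(2n\Lambda)$, averaging over $i$ yields

$$
\phi_{w_{k+1}}(y)\ge\phi_{w_{k+1}}(y_k^*)+\kappa\|y-y_k^*\|^2\qquad\text{for all }y\in S(x_k).\tag{3.10}
$$

*Step 3: Return to the given problem.* Let $F_{k+1}$ be the event that no point $y_k^*\in X\cap B_{\Delta/2}(x_k)$ satisfies (3.10). Steps 1 and 2 establish (3.4). By Lemma 3.2, with probability at least $1-p$, the event $E_\tau$ holds and there is $x^*\in X\cap B_{\Delta/2}(z_0)$ with

$$
\phi_v(y)\ge\phi_v(x^*)+\kappa\|y-x^*\|^2\qquad\text{for all }y\in S(z_0).\tag{3.11}
$$

In particular, $x^*$ is a local minimizer of $\phi_v$ on $X$. By Lemma 3.1,

$$
\|c(x^*)\|\le4M^2/\sigma+M\Delta\le M^{-3}.
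$$

If $c(x^*)\neq0$, the derivative of $\phi_v$ along the direction of Lemma 3.3 would be at most $2M-\sigma/(2M)<0$. Hence $x^*$ is feasible, and (3.11) implies (3.7).

*Step 4: The local phase.* We show by induction that $\|z_j-x^*\|\le r_j$. This holds for $j=0$. If it holds for $j$, then $x^*$ is feasible for (3.6). By (3.5) and (3.11),

$$
\kappa\|z_{j+1}-x^*\|^2\le\phi_v(z_{j+1})-\phi_v(x^*)\le2Kr_j^3=\kappa r_{j+1}^2 .
$$

The numbers $\theta_j=2Kr_j/\kappa\ge r_j$ satisfy $\theta_{j+1}=\theta_j^{3/2}$ and $\theta_0=32n^2\gamma/p\le1/2$. This proves the rate.

Finally, each iteration needs evaluations at one new point, and $\tau\le T\le\Gamma^{O(1)}$. □

Theorem 3.5 counts evaluations only. Its subproblems are NP-hard in general. In the next subsection and in Section 4 we treat two classes for which each step is tractable.

### 3.2. Problems that are concave in each variable.

**THEOREM 3.6.** *Assume AS.1–AS.3 with $m=0$ and $X=[0,1]^n$. Suppose that $f$ is concave in each variable separately on $X$, and that $x_0$ is a vertex. Run Algorithm 1 with $\phi=q(x,\cdot)=f$ and $s=p/(32\Gamma)$, and with $S(x)$ replaced by the $n$ vertices adjacent to $x$.*

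*With probability at least $1-p$, the vertex $x_\tau$ is a strict local minimizer of (1.1), and all multipliers of its active bounds are at least $s/2$. The method uses $\Gamma^{O(1)}$ function evaluations and elementary operations.*

*Proof.* The proofs of Lemmas 3.1 and 3.2 apply unchanged. Let $F_k$ be the event that some vertex $y=x_k\pm e_i$ satisfies $f_{w_k}(y)<f_{w_k}(x_k)+s/2$. On $F_k$, the conditional expectation of $\mathrm{Ared}_k$ in the forward process is at least

$$
\frac1{2s}\int_{s/2}^s(t-s/2)\,dt=\frac s{16}.
$$

By (3.3), the left side of (3.4) is at most $16\Gamma s=p/2$.

So, with probability at least $1-p$, moving from $x_\tau$ to any adjacent vertex increases $f_v$ by at least $s/2$. By concavity along the edges, each derivative of $f_v$ at $x_\tau$ in an edge direction is at least $s/2$. These derivatives are the multipliers, and their positivity implies strict local minimality. □

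This class contains the multilinear form of the weighted maximum cut problem. Without the perturbation, finding a vertex that no adjacent vertex improves is PLS-complete [19].

## 4. Polynomial bounds on penalty parameters.

We first let $X=\mathbb R^n$, and take

$$
\phi=f+\frac\sigma2\|c\|^2,\qquad \sigma=\Gamma^{\alpha},\qquad K=5\sigma M^2 ,
$$

where $\alpha$ is a sufficiently large absolute constant. On $B_{R+2}(0)$, the Hessian of $\phi$ is bounded by $K$ and is $K$-Lipschitz.

Let $q(x,\cdot)$ be the second order Taylor polynomial of $\phi$. This is the augmented Lagrangian model of [23] with zero multiplier, where the matrix $B_k$ is the Hessian of the Lagrangian at the estimate $-\sigma c(x_k)$. Now (2.1) is a standard trust region subproblem. We require its optimal value only to within $K\Delta^3/6$, which can be achieved in polynomial time [24]. The parameters are

$$
\gamma=\frac p{24\Gamma},\qquad \Delta=\frac1{K\sigma},\qquad s=\frac{\gamma\Delta}{\sqrt n}.
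$$

The important feature of the next lemma is that $\gamma$ does not depend on $\sigma$.

**LEMMA 4.1.** *Assume AS.1–AS.3. With probability at least $1-p$, the event $E_\tau$ holds and*

$$
\|\nabla\phi_v(x_\tau)\|\le1/\sigma,\qquad \nabla^2\phi(x_\tau)\succeq\gamma I .\tag{4.1}
$$

*Proof.* In the forward process, write $g=\nabla\phi_{w_k}(x_k)$, $H=\nabla^2\phi(x_k)$ and $\xi=\xi_{k+1}$. Let $F_k$ be the event that $\|g\|>1/\sigma$ or $H\not\succeq\gamma I$. Define

$$
\mathrm{Pred}_k=\max_{\|d\|\le\Delta}\Big[-(g+\xi)^{\mathsf T}d-\tfrac12d^{\mathsf T}Hd\Big].
$$

On $E_k$ we have $\mathrm{Ared}_k\ge\mathrm{Pred}_k-K\Delta^3/3$. Condition on $w_0,\dots,w_k$ with $F_k\cap E_k$ holding. Expectations in the following two cases are over $\xi$.

*Case I: $H$ has a unit eigenvector $e$ with eigenvalue less than $\gamma$.* Since $\|\xi\|\le\gamma\Delta$, the step $d=-(e^{\mathsf T}\xi)e/\gamma$ is admissible. Its mean is zero, so

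$$
\mathbb E\,\mathrm{Pred}_k\ge\frac{\mathbb E(e^{\mathsf T}\xi)^2}{2\gamma}=\frac{s^2}{6\gamma}.
$$

*Case II: $\|g\|>1/\sigma=K\Delta$.* The step $d=-\Delta g/\|g\|$ gives

$$
\mathbb E\,\mathrm{Pred}_k\ge \frac{K\Delta^2}2\ge \frac{s^2}{6\gamma}.
$$

For $\sigma\ge4n/\gamma$ we have $K\Delta^3/3\le s^2/(12\gamma)$. Hence in both cases the conditional expectation of $\mathrm{Ared}_k$ is at least $s^2/(12\gamma)$. By (3.3), the left side of (3.4) is at most $12\gamma\Gamma=p/2$. Lemma 3.2 completes the proof. □

The local phase is now Newton's method. Let the columns of $U$ be the left singular vectors of $A(x_\tau)$ whose singular values are at least $1/(4M)$; there may be none. Starting from $(z_0,\mu_0)=(x_\tau,-\sigma U^{\mathsf T}c(x_\tau))$, let $(z_j,\mu_j)$ be the Newton iterates for

$$
\Psi(z,\mu):=\big(\nabla f_v(z)-A(z)^{\mathsf T}U\mu,\ \ U^{\mathsf T}c(z)\big)=0 .\tag{4.2}
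$$

We use the following consequence of the Newton–Kantorovich theorem [18, Section 12.6]. Suppose that at the starting point $\|(\Psi')^{-1}\|\le\beta$ and the Newton step has length at most $\eta$. Suppose also that $\Psi'$ is $L$-Lipschitz on a neighborhood of the ball of radius $2\eta$ about that point, and that $\beta L\eta\le1/4$. Then the iterates converge to a zero of $\Psi$, and the $j$-th error is at most $4\eta\,2^{-2^j}$.

**THEOREM 4.2.** *Assume AS.1–AS.4 with $X=\mathbb R^n$. There is an absolute constant $\alpha$ such that, for $\sigma=\Gamma^\alpha$, the following holds with probability at least $1-p$. There are a feasible point $x^*$ and a multiplier $\lambda^*$ with*

$$
\nabla_x\mathcal L(x^*;\lambda^*,\sigma)=0,\qquad \nabla^2_{xx}\mathcal L(x^*;\lambda^*,\sigma)\succeq\frac{p}{48\Gamma}I,\tag{4.3}
$$

*and $\|z_j-x^*\|\le2^{-2^j}$ for all $j$.*

*In particular, $x^*$ is a strict local minimizer of (1.1). Reaching accuracy $\epsilon\in(0,1/4)$ takes $\Gamma^{O(1)}$ standard trust region steps, one singular value decomposition and $O(\log\log(1/\epsilon))$ Newton steps.*

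*Proof.* Assume the conclusion of Lemma 4.1. Write $x=x_\tau$, $c=c(x)$, $A=A(x)$, $J=U^{\mathsf T}A$ and $\Pi=I-UU^{\mathsf T}$. In this proof, $O(\cdot)$ hides a power of $\Gamma$ whose exponent is absolute and independent of $\alpha$. Thus $1/\gamma=O(1)$. A term $O(\sigma^{-1/2})$ is smaller than any prescribed negative power of $\Gamma$ once $\alpha$ is large.

*Step 1: Removing redundant constraints.* Lemma 3.3 gives

$$
\|A(y)^{\mathsf T}c(y)\|\ge\frac{\|c(y)\|}{2M}\qquad\text{if }\|y\|\le R+1\text{ and }\|c(y)\|\le M^{-3}.\tag{4.4}
$$

By Lemma 3.1, $\|c\|=O(\sigma^{-1/2})$, so (4.4) applies at $x$. By (4.1), $\sigma\|A^{\mathsf T}c\|\le3M$. Hence $\|c\|\le6M^2/\sigma$, and AS.4 gives a feasible point $\bar x$ with $\|\bar x-x\|=O(1/\sigma)$.

Apply (4.4) at $y=\bar x+te$, where $e$ is a right singular vector of $A(\bar x)$, and let $t\downarrow0$. This shows that every nonzero singular value of $A(\bar x)$ is at least $1/(2M)$. Each singular value of $A$ is therefore either at least $1/(4M)$ or $O(1/\sigma)$. It follows that

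$$
\|J^\dagger\|\le4M,\qquad \|\Pi A\|=O(1/\sigma),\qquad \|\Pi c\|=O(1/\sigma^2).\tag{4.5}
$$

The last estimate uses $c=A(x-\bar x)+O(\|x-\bar x\|^2)$.

Now let $\|y-x\|\le1/(4M^4)$ and $U^{\mathsf T}c(y)=0$. Then $\|c(y)\|\le M^{-3}$, $\|\Pi A(y)\|<1/(2M)$, and

$$
\|A(y)^{\mathsf T}c(y)\|\le\|\Pi A(y)\|\,\|c(y)\| .
$$

By (4.4), $c(y)=0$.

*Step 2: Convergence of Newton's method.* We have $\|\mu_0\|=O(1)$. The first block of $\Psi(x,\mu_0)$ equals $\nabla\phi_v(x)-\sigma A^{\mathsf T}\Pi c$, so $\|\Psi(x,\mu_0)\|=O(1/\sigma)$.

Put $W=\nabla^2f(x)-\sum_i(U\mu_0)_i\nabla^2c_i(x)$. Then $\|W\|=O(1)$ and

$$
\nabla^2\phi(x)=W+\sigma J^{\mathsf T}J+\sigma A^{\mathsf T}\Pi A+\sigma\sum_i(\Pi c)_i\nabla^2c_i(x).
$$

By (4.5), the last two terms are $O(1/\sigma)$. Thus (4.1) gives

$$
W+\sigma J^{\mathsf T}J\succeq\tfrac34\gamma I .\tag{4.6}
$$

To bound the inverse of $\Psi'(x,\mu_0)$, consider the equations $Wd-J^{\mathsf T}\nu=r_1$ and $Jd=r_2$. Write $d=J^\dagger r_2+d_0$ with $Jd_0=0$. By (4.6),

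$$
\tfrac34\gamma\|d_0\|^2\le d_0^{\mathsf T}Wd_0=d_0^{\mathsf T}(r_1-WJ^\dagger r_2).
$$

Also $\nu=(J^\dagger)^{\mathsf T}(Wd-r_1)$. Hence $\Psi'(x,\mu_0)$ is invertible, and its inverse has norm $O(1)$.

The Lipschitz constant of $\Psi'$ within distance $1$ of $(x,\mu_0)$ is also $O(1)$. The Newton–Kantorovich theorem therefore applies with $\eta=O(1/\sigma)\le1/4$. It gives the stated rate and a zero $(x^*,\mu^*)$ at distance $O(1/\sigma)$ from $(x,\mu_0)$. By Step 1, $x^*$ is feasible. So $\lambda^*=U\mu^*$ satisfies the first relation in (4.3).

*Step 3: The Hessian at the limit.* Define $W_*$ and $J_*$ like $W$ and $J$, but at $(x^*,\mu^*)$. They differ from $W$ and $J$ by $O(1/\sigma)$, and

$$
\nabla^2_{xx}\mathcal L(x^*;\lambda^*,\sigma)\succeq W_*+\sigma J_*^{\mathsf T}J_* .
$$

Let $d$ be a unit vector and put $t=\sqrt\sigma\|J_*d\|$. If $t^2\ge\|W_*\|+\gamma$, then $d^{\mathsf T}W_*d+t^2\ge\gamma$. Otherwise $t=O(1)$, and

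$$
\sigma\|Jd\|^2\le\big(t+O(\sigma^{-1/2})\big)^2=t^2+O(\sigma^{-1/2}).
$$

In this case (4.6) gives $d^{\mathsf T}W_*d+t^2\ge\frac34\gamma-O(\sigma^{-1/2})\ge\gamma/2$. This proves (4.3).

Since $\mathcal L=f_v$ on $\Omega$, the point $x^*$ is a strict local minimizer of (1.1). Finally, $T\le\Gamma^{O(1)}$. □

For problems with bounds, a quantitative linear independence condition gives a polynomial penalty threshold at the minimizer of Theorem 3.5. Strict complementarity is not needed.

**COROLLARY 4.3.** *Let $x^*$ and $\kappa$ be as in Theorem 3.5, and let $\mathcal I=\{i:l_i<x_i^*<u_i\}$. Suppose that the columns of $A(x^*)$ indexed by $\mathcal I$ form a matrix whose $m$-th singular value is at least $1/M$. Let $\lambda^*$ be the Lagrange multiplier. Then $x^*$ is a strict local minimizer of $\mathcal L(\cdot;\lambda^*,\hat\sigma)$ on $X$ for every $\hat\sigma\ge13M^8/\kappa$.*

*Proof.* Write $A=A(x^*)$, and let $H$ be the Hessian of the Lagrangian. We have $\|\lambda^*\|\le2M^2$, so $\|H\|\le3M^3$. Let $\mathcal C$ be the cone of directions that are tangent to $X$ at $x^*$ and orthogonal to $\nabla f_v(x^*)-A^{\mathsf T}\lambda^*$.

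By (3.7), $x^*$ locally minimizes $f_v-\kappa\|\cdot-x^*\|^2$ on $\Omega$. The second order necessary condition under linear independence [17, Chapter 12] gives $d^{\mathsf T}Hd\ge2\kappa\|d\|^2$ for all $d\in\mathcal C$ with $Ad=0$.

Any $d\in\mathcal C$ can be written as $d_0+d_1$, where $d_1$ is supported on $\mathcal I$, $\|d_1\|\le M\|Ad\|$, $d_0\in\mathcal C$ and $Ad_0=0$. Hence

$$
d^{\mathsf T}Hd\ge\kappa\|d_0\|^2-\Big(\frac{\|H\|^2}\kappa+\|H\|\Big)\|d_1\|^2\ge\kappa\|d_0\|^2-\frac{12M^8}\kappa\|Ad\|^2 .
$$

So $d^{\mathsf T}(H+\hat\sigma A^{\mathsf T}A)d>0$ for every nonzero $d\in\mathcal C$. This is the second order sufficient condition for minimizing $\mathcal L(\cdot;\lambda^*,\hat\sigma)$ on $X$. □

## 5. An example.

The estimates above concern the minimizer that the algorithm selects. They cannot be extended to all local minimizers, even when the perturbation is large.

**EXAMPLE 5.1.** Let $n=k+2$ with $k\ge2$, and denote the variables by $(x_1,\dots,x_k,t,r)$. Fix a smooth function $\psi:\mathbb R\to[-1,1]$ with $\psi(x)=\operatorname{sign}x$ for $|x|\ge1/2$. Fix also a smooth function $\chi$ that equals $t^3/3$ for $|t|\le2$ and $t^4$ for $|t|\ge3$. Take $X=\mathbb R^n$ and

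$$
f=\sum_{i=1}^k(x_i^2-1)^2+\chi(t)-t\sum_{i=1}^k2^{-i}\psi(x_i)+tr,\qquad c=r .
$$

Let $v$ be uniform on $[-\frac12,\frac12]^n$, and start at the origin. Then AS.1–AS.4 hold with $M$ and $1/\rho$ polynomial in $n$.

Fix any $v$ in this cube. Each function $(x_i^2-1)^2+v_ix_i$ has a local minimizer with positive second derivative in $[\frac34,\frac54]$, and another in $[-\frac54,-\frac34]$. By choosing among them, we can make $\sum_i2^{-i}\psi(x_i)$ equal to any odd multiple of $2^{-k}$ in $(-1,1)$. Choose them so that

$$
a:=\sum_{i=1}^k2^{-i}\psi(x_i)-v_{k+1}\in(0,2^{1-k}] .
$$

With $t=\sqrt a$ and $r=0$, we obtain a local minimizer satisfying linear independence and the second order sufficient condition.

For every multiplier, the $(t,r)$ block of the Hessian of $\mathcal L$ at this point is

$$
\begin{pmatrix}2\sqrt a&1\\1&\sigma\end{pmatrix}.
$$

The point can therefore be a local minimizer of $\mathcal L$ only if $\sigma\ge1/(2\sqrt a)\ge2^{(k-3)/2}$.

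Thus every realization of the problem has a regular local minimizer that requires an exponentially large penalty parameter. By Theorem 4.2, the proposed method finds, with high probability, one that requires only a polynomial value.

## 6. Conclusion.

Under AS.1–AS.4, a strict local minimizer of a nonlinear program with a randomly perturbed linear term can be located, with high probability, in polynomially many evaluations plus $O(\log\log(1/\epsilon))$. When there are no bounds, the subproblems are tractable and the penalty parameter is polynomially bounded.

For general bounds we have not obtained a polynomial bound on the arithmetic work, because the subproblems of Theorem 3.5 must be solved globally. We do not know whether tractable affine scaling steps can replace them. The exponents in our estimates are large and have not been optimized, and we make no claim about practical speed.

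## Appendix. The proof of Lemma 3.4.

(i) Up to null sets, $\{t\in[-s,s]:g'(t)>a\}$ is an interval ending at $s$, and $\{t\in[-s,s]:g'(t)<-a\}$ is an interval starting at $-s$. Let their lengths be $\ell_+$ and $\ell_-$. Since $g\ge0$, on each interval $g(t)$ is at least $a$ times the distance from $t$ to the inner endpoint. Therefore

$$
\mathbb E\,g(t)\ge\frac{a(\ell_+^2+\ell_-^2)}{4s}\ge\frac{as}2\Big(\frac{\ell_++\ell_-}{2s}\Big)^2 .
$$

(ii) This is the Hardy–Littlewood maximal inequality for the measure $\nu=g''$, whose total mass is at most $2\Delta$. Let $Z$ be the union of all bounded open intervals $I$ with $\nu(I)>\Lambda|I|$. Every compact subset of $Z$ has a finite cover by such intervals in which no point is covered more than twice. Hence $|Z|\le4\Delta/\Lambda$, and $\mathbb P(t\in Z)\le2\Delta/(\Lambda s)$.

If $t\notin Z$, every closed interval $I$ containing $t$ satisfies $\nu(I)\le\Lambda|I|$. So $g'(t)$ exists, and $|g'(t+h)-g'(t)|\le\Lambda|h|$ for almost all $h$. Integration gives the claim. □
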